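# A SHARP LARGE-WIDTH LAW FOR LEARNING HALF-SPACES ON MINOR-FREE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two points of a distance space determine a half-space, and the difference of the distances to them measures its width. We determine how the difficulty of learning half-spaces depends on the width when the distance is the shortest-path distance of a finite network of diameter at most 1. The graph is taken from a given class, and we consider the worst case over positive, possibly asymmetric, edge lengths. There are exactly three possibilities. If the class has bounded treewidth, the VC-dimension is bounded even at width zero. If it has all graphs as minors, arbitrarily large sets can be shattered at every width below $2/3$. In every other case, including that of planar graphs, the largest set that can be shattered with width $\gamma$ has size $2\log_2(1/\gamma)+O(\log\log(1/\gamma))$ as $\gamma\to0$. Only the second term depends on the class. For networks that exclude a fixed minor, we also obtain a bound on the generalization error that involves neither the size of the network nor any covering number.

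keywords: Large width learning, distance spaces, half-spaces, graph minors, Voronoi diagrams, VC-dimension

## 1. Introduction

In [7], Anthony and Ratsaby bounded the generalization error of half-spaces on a finite distance space. A half-space consists of the points nearer to one prototype than to another, and its width at a point is the difference of the two distances. They sought a bound governed by the width $\gamma$, as margin bounds are in Hilbert space, and not by the size or the covering numbers of the space. Their bound has this property when few distance differences exceed $\gamma$. Otherwise its complexity term is about $2\log_2N$, where $N$ is the number of points.

Some hypothesis on the space is unavoidable. Ashlagi, Livni, Moran and Waknine [8] showed that, at diameter 1, the triangle inequality alone guarantees learnability only from a threshold width upwards. In our normalization the threshold is $2/3$.

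Here we consider shortest-path distances on networks, and settle the question for every class of underlying graphs. The edge lengths are arbitrary positive numbers, which may depend on the direction of travel, and the diameter is at most 1. For a class of bounded treewidth, no width is needed. For a class with all graphs as minors, no width below $2/3$ suffices. For every other class we prove that the largest set that can be shattered with width $\gamma$ has size

$$2\log_2(1/\gamma)+O(\log\log(1/\gamma))\qquad(\gamma\to0).$$

Thus, to first order, the term $2\log_2N$ remains correct with $1/\gamma$ in place of $N$. The coefficient is the same for planar graphs as for graphs with no $K_{100}$ minor. These spaces have unbounded covering numbers and doubling dimension, as a star shows, so bounds like those of [13] are not uniform over them.

The closest earlier work concerns balls. In a graph with no $K_t$ minor, balls have VC-dimension less than $t$ [9]. This was extended to differences of the distances from one variable vertex to fixed vertices in [18, 17], and to a pseudo-dimension bound for directed graphs in [15]. Together with Haussler's packing bound [14], this gives $O(t\log(2/\gamma))$ for our problem. We know of no better earlier bound.

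Our lower bound shows that half-spaces, unlike balls, have unbounded VC-dimension on planar networks. Our upper bound removes $t$ from the leading term. This cannot be done by counting distance profiles. Kluk, Pilipczuk, Pilipczuk and Stamoulis [16] bounded the number of profiles in unweighted graphs of bounded genus by a polynomial of fixed degree. They also showed that for minor-free graphs the degree must grow with $t$, and they identified the vortices of the graph minor structure theorem as the obstacle to their methods.

We instead divide the prototypes, for a sample of size $m$, into $O_t(m^3/\gamma^2)$ groups. A group may contain very many profiles, but it reaches deep into only boundedly many cells of any additively weighted Voronoi diagram with sites in the sample.

Several ingredients come from elsewhere. Cutting a surface along paths on which profiles are monotone is an idea of [16]. The fact that planar bisectors with a common site cross rarely is used in [12]. Our notion of rank is a scale-sensitive form of tropical rank [10], and Lemma 5 is a version of a duality from [3, 4]. Planar graphs that store arbitrary data in small perturbations of their lengths appear in [1]. The example for widths below $2/3$ is that of [8].

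## 2. Setup

2.1. **The classifiers.** A *network* is a finite connected graph $G$ in which every edge has a positive length in each direction. It is *symmetric* if the two lengths always agree. We write $\ell_G(v,w)$ for the least length of a path from $v$ to $w$. The distance space is $\mathcal X:=V(G)$, with $d(x,p):=\ell_G(p,x)$. (The opposite convention gives the same family of spaces.) Its diameter is the largest value of $d$.

A pair $\Pi=(p^+,p^-)$ of prototypes in $\mathcal X$ has the *signed width* function

$$f_\Pi(x):=d(x,p^-)-d(x,p^+).$$

The corresponding half-space labels $x$ by $1$ if $f_\Pi(x)>0$, and by $-1$ otherwise.

2.2. **Width and error bounds.** A sample consists of independent pairs $(X_j,Y_j)$, $1\le j\le m$, with an unknown distribution $P$ on $\mathcal X\times\{-1,1\}$. Its empirical measure is $P_m$. The error of $\Pi$ is at most $P(Yf_\Pi(X)\le0)$, and we compare this with $P_m(Yf_\Pi(X)\le\gamma)$.

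For $\gamma\ge0$, a set $S\subseteq\mathcal X$ is *$\gamma$-shattered* if for each $s\in\{-1,1\}^S$ there is a $\Pi$ with $s(x)f_\Pi(x)>\gamma$ for all $x\in S$. For a class $\mathcal G$ of finite connected graphs, let $VC_\gamma(\mathcal G)$ be the supremum of the sizes of $\gamma$-shattered sets, over all networks of diameter at most 1 whose graph is in $\mathcal G$.

2.3. **Graphs.** We use the standard notions of minor, tree-decomposition and treewidth. In a tree-decomposition $(V_i)_{i\in T}$, the *torso* at $i$ is obtained from $G[V_i]$ by making $V_i\cap V_j$ a clique for each neighbour $j$ of $i$. Constants in $O(\cdot)$ are absolute in the proofs below, except as shown by subscripts.

**Claim 1.** *Any non-empty set $M_0$ of nodes of a rooted tree $T$ is contained in a set $M$, containing the root, such that $|M|\le2|M_0|$ and:*

(a) *each component of $T-M$ is joined to $M$ by at most two edges, and at most $|M|$ components are joined by two;*

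(b) *there are at most $2|M|$ pairs $(i,j)$ such that $i\in M$, $ij$ is an edge, and the side of this edge containing $j$ meets $M$.*

*Proof.* Add the root and all least common ancestors. A component with two edges leading down to $M$ would contain a least common ancestor. For the counts, charge each downward edge to the highest node of $M$ below it, and each upward edge in (b) to $i$. □

## 3. Reducing the bad event to a count of sets

Put $W_b^{(p,q)}:=\{x:d(x,q)-d(x,p)>b\}$. The pseudo-rank of [7] counts such sets. We use a version that ignores points near the threshold. For $S\subseteq\mathcal X$, the *$\gamma$-pseudo-rank* $\rho_\gamma(S)$ is the least size of a family $\mathcal A$ of subsets of $S$ such that, for all $p,q\in\mathcal X$ and $b\in\mathbb R$, some $A\in\mathcal A$ satisfies

$$W^{(p,q)}_{b+\gamma}\cap S\subseteq A\subseteq W_b^{(p,q)}.\tag{3.1}$$

Taking $b=0$ shows that $\rho_\gamma(S)=2^{|S|}$ when $S$ is $\gamma$-shattered.

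**Proposition 2.** *Suppose that $c\ge0$ and that $\rho_\gamma(S)\le(2|S|)^c\gamma^{-2}$ for all non-empty $S$ and all $\gamma\in(0,1]$. Let $0<\delta\le1$. With probability at least $1-\delta$, for all $\Pi$ and all $\gamma\in(0,1]$,*

$$P(Yf_\Pi(X)\le0)\le P_m(Yf_\Pi(X)\le\gamma)+\sqrt{\frac8m\left(5\ln\frac2\gamma+2c\ln(4m)+\ln\frac4\delta\right)}.\tag{3.2}$$

*Proof.* Fix $\gamma$, and fix $\epsilon>0$ with $m\epsilon^2\ge2$. The bad event is that $P(Yf_\Pi\le0)>P_m(Yf_\Pi\le\gamma)+\epsilon$ for some $\Pi$. Let $P'_m$ be the empirical measure of a second sample. By the usual symmetrization [6, Chapter 10], the bad event has at most twice the probability that

$$P_m(Yf_\Pi>\gamma)-P'_m(Yf_\Pi>0)>\epsilon/2\quad\text{for some }\Pi.\tag{3.3}$$

Let $S$ be the set of points in the two samples. Choose $A^+$ and $A^-$ by (3.1), with $b=0$, for $(p^+,p^-)$ and $(p^-,p^+)$ respectively. If (3.3) holds, then $P_m-P'_m$ exceeds $\epsilon/2$ on $(A^+\times\{1\})\cup(A^-\times\{-1\})$. There are at most $\rho_\gamma(S)^2$ such sets. Swapping corresponding members of the samples at random, and using Hoeffding's inequality, we bound the probability of the bad event by

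$$2(4m)^{2c}\gamma^{-4}e^{-m\epsilon^2/8}.$$

For $\gamma_j=2^{-j}$, $j\ge0$, choose $\epsilon$ to make this $\delta\gamma_j/2$, and sum over $j$. For general $\gamma$, use the $j$ with $\gamma/2<\gamma_j\le\gamma$. □

## 4. Bounding the pseudo-rank

In this section $G$ is a network with no $K_t$ minor, where we may take $t\ge5$. We fix a set $S$ of $m\ge1$ vertices with $d(x,y)\le1$ for all $x,y\in S$. No other distances need be bounded.

4.1. **Profiles, cells and rank.** The *profile* of a vertex $v$ is the vector $u_v:=(d(x,v))_{x\in S}$. Minima and inequalities of vectors are coordinatewise, and a scalar is added to every coordinate. Write $\operatorname{osc}(u):=\max u-\min u$, so that $\operatorname{osc}(u_v)\le1$. For $U\subseteq\mathbb R^S$, let $\operatorname{span}(U)$ be the set of finite minima $\min_j(a_j+u_j)$ with $a_j\in\mathbb R$ and $u_j\in U$.

Let $\eta\ge0$. A set $K\subseteq S$ and a vector $\theta\in\mathbb R^K$ determine the pairwise disjoint *$\eta$-cells*

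$$\mathcal C_y:=\{u\in\mathbb R^S:\ u(y)-\theta(y)+\eta<u(z)-\theta(z)\ \text{ for all }z\in K\setminus\{y\}\},\qquad y\in K.$$

The *$\eta$-rank* of $U$ is the largest number of these cells that meet $U$, over all $K$ and $\theta$.

**Lemma 3.**

(a) *If $u\in\mathcal C_y$ and $u\le a+u'$ with equality at $y$, then $u'\in\mathcal C_y$.*

(b) *A cell that meets $\operatorname{span}(U)$ meets $U$. In particular, the $\eta$-rank of $\operatorname{span}(U\cup U')$ is at most the sum of those of $U$ and $U'$.*

(c) *If $u,u'\in\mathcal C_y$, then $\operatorname{span}\{u,u'\}\subseteq\mathcal C_y$.*

(d) *If $u$ and $u'$ lie in different $\eta$-cells, then $\operatorname{osc}(u-u')>2\eta$.*

*Proof.* Part (a) is immediate, and (b) follows by applying it to a term that attains the minimum at $y$. For (c), take the minimum of the defining inequalities. For (d), add the two inequalities that compare the indices of the two cells. □

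4.2. **Sets of small rank.** The next lemma is Theorem 2.5 of [15] in our notation. We include a short proof.

**Lemma 4.** *The sets $\{(x,\lambda)\in S\times\mathbb R:u_v(x)\le\lambda+a\}$, for $v\in V(G)$ and $a\in\mathbb R$, form a class of VC-dimension less than $t$.*

*Proof.* Suppose that $(x_i,\lambda_i)$, $1\le i\le t$, are shattered. Put $g_i(v):=u_v(x_i)-\lambda_i$, and place $v$ in $V_i$ if $i$ is the least index minimizing $g_i(v)$. Each $V_i$ is non-empty, since singletons are cut out. Along a shortest path to $x_i$, every $g_j-g_i$ is non-decreasing. So $V_i$ is connected and contains $x_i$.

Given $i\ne j$, there is a vertex at which $g_i$ and $g_j$ are smaller than all other $g_l$. Say it lies in $V_i$. A shortest path from it to $x_j$ stays in $V_i\cup V_j$, so these sets are adjacent. This gives a $K_t$ minor. □

**Lemma 5.** *Let $\eta>0$, let $U$ be finite and non-empty with $\eta$-rank at most $r$, and let $K\subseteq S$ have size $r+1$. There is a $\theta\in[-\infty,0]^K$ with the following property. For each $u\in U$ there are distinct $y,z\in K$, with $\theta(y)$ and $\theta(z)$ finite, such that*

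$$|u(y)-u(z)-\theta(y)+\theta(z)|\le2\eta.$$

*Proof.* Define an order-preserving map $\Psi$, which is continuous on $[-\infty,0]^K$, by

$$(\Psi\theta)(y):=2\eta+\min_{u\in U}\ \max_{z\in K\setminus\{y\}}\big(u(y)-u(z)+\theta(z)\big).$$

Put $\theta_0:=0$ and $\theta_{n+1}:=\min(\theta_n,\Psi\theta_n)$. If $\theta_n(y)<0$, then for some $j<n$ we have $\theta_n(y)=(\Psi\theta_j)(y)\ge(\Psi\theta_n)(y)$. This implies that $U$ meets the $\eta$-cell $\mathcal C_y$ determined by $\theta_n$. That cannot hold for all $y\in K$, so some coordinate remains zero for all $n$.

The limit $\theta$ satisfies $\theta\le\Psi\theta$. Given $u$, choose $y$ to minimize $u(y)-\theta(y)$. Then $\theta(y)$ is finite, and $\theta(y)\le2\eta+u(y)-u(z)+\theta(z)$ for some $z\ne y$. This pair has the required property. □

Let $\mathcal U_n$ be the set of minima of between one and $n$ profiles. Half-spaces need only $n=1$; the general case is used in Corollary 21.

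**Proposition 6.** *Let $\eta>0$ and let $U\subseteq\mathcal U_n$ have $\eta$-rank at most $r$. There is a family of at most $(2m)^{O_{t,r,n}(1)}$ subsets of $S$ such that, for all $u\in U$, $u'\in\mathcal U_n$ and $b\in\mathbb R$, some member $A$ satisfies*

$$\{x:u'(x)-u(x)>b+4\eta\}\subseteq A\subseteq\{x:u'(x)-u(x)>b\}.$$

*Proof.* Apply Lemma 5 to every $K$ of size $r+1$. Let $\Lambda$ consist of $0$ and all the resulting differences $\theta(y)-\theta(z)$ of finite coordinates. Thus $|\Lambda|\le1+(r+1)^2m^{r+1}$.

Given $u\in U$, say that $x$ and $z$ are *tied* if $|u(x)-u(z)-\lambda|\le2\eta$ for some $\lambda\in\Lambda$. Let $K_0$ be a maximal subset of $S$ with no two distinct points tied. Then $|K_0|\le r$, and every point is tied to a point of $K_0$. Record $K_0$ and, for each $z\in K_0$, the three sets of pairs $(x,\lambda)\in S\times\Lambda$ defined respectively by

$$u(x)\le\lambda+u(z)+2\eta,\qquad u(x)<\lambda+u(z)-2\eta,\qquad u'(x)\le\lambda+u(z)+b+2\eta.$$

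Each is a union of at most $n$ traces of sets from Lemma 4. By Sauer's lemma, there are at most $m^r(m|\Lambda|+1)^{3rnt}$ records.

For each $x$, the record determines the first pair $(z,\lambda)\in K_0\times\Lambda$, in a fixed order, with $|u(x)-u(z)-\lambda|\le2\eta$. Put $x$ in $A$ if the third inequality fails for this pair. Then $A$ depends only on the record and satisfies both inclusions. □

It remains to cover the profiles by about $\eta^{-2}$ sets of bounded rank.

4.3. **Surfaces with vortices.** Let $k\ge1$, and let $\Delta$ be a simplicial triangulation of a closed connected surface of Euler genus at most $k$. At most $k$ of its vertices are called *caps*, and their closed neighbourhoods are disjoint. The cycle $w_1\ldots w_n$ around a cap is its *cuff*.

Each cuff carries a *vortex*. This is a graph that shares with $\Delta$ exactly the vertices of the cuff, and has a path-decomposition into *bags* $B_{w_1},\ldots,B_{w_n}$ with $w_i\in B_{w_i}$ and $|B_{w_i}|\le k$. Different vortices are disjoint. Their edges are regarded as distinct from those of $\Delta$.

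Let $H$ be the union of the vortices with $\Delta$ minus its caps. Suppose that $H$ is connected and has positive lengths. A *block* is a bag, or the vertex set of a triangular face of $\Delta$ that contains no cap.

Let $Z\subseteq V(H)$ be a non-empty set of *exits*. Each $w\in Z$ has a vector $g_w\in\mathbb R^S$ with $\operatorname{osc}(g_w)\le1$. Put

$$\psi_v:=\min_{w\in Z}\big(\ell_H(v,w)+g_w\big).\tag{4.1}$$

**Proposition 7.** *For $0<\eta\le1$, there are $O((k+|Z|)m^2\eta^{-2})$ sets, each of $3\eta$-rank at most $26k+3$, whose union contains $\operatorname{span}\{\psi_v:v\in B\}$ for every block $B$.*

The proof occupies Sections 4.4–4.6. We begin with two observations.

A *$y$-path* from $v$ is a path to an exit that attains the minimum in (4.1) at the coordinate $y$. If it reaches $v'$ after length $\lambda$, then

$$\psi_v\le\lambda+\psi_{v'},\quad\text{with equality at }y.\tag{4.2}$$

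By Lemma 3(a), if $\psi_v\in\mathcal C_y$ then $\psi_{v'}\in\mathcal C_y$ all along the path.

Next, *mark* the first and last vertex of each cuff. For each exit in a vortex, also mark one cuff vertex whose bag contains it. The bags containing any vertex are consecutive, so we have the following.

**(V)** Let $a\le i\le b$. A path in a vortex that starts in $B_{w_i}$ and avoids $B_{w_a}\cup B_{w_b}$ visits only vertices all of whose bags have indices strictly between $a$ and $b$. Its cuff vertices are therefore among $w_{a+1},\ldots,w_{b-1}$. If none of $w_{a+1},\ldots,w_{b-1}$ is marked, it visits no exit.

4.4. **Cutting the surface.** Fix $x_0\in S$ and write $\bar u:=u-u(x_0)$. We define a rooted spanning forest $F$ of $\Delta$. Its roots are the caps and those exits of $\Delta$ that lie on no cuff. The parent of a cuff vertex is its cap. The parent of any other non-root vertex is the next vertex on an $x_0$-path from it. Since $\psi_v(x_0)$ strictly decreases along edges of the last kind, there are no cycles.

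A path is *ascending* if it contains no cap and each step goes from child to parent. By (4.2), each coordinate of $\bar\psi_v$ is non-decreasing along an ascending path. Its values lie in $[-1,1]$.

**Lemma 8.** *The surface, with the triangles at the caps removed, can be cut along edges into $O(k+|Z|)$ triangulated closed discs, called panels, with the following properties.*

(a) *The boundary of a panel contains at most three paths called sides. Each is a copy of a cuff path $w_a\ldots w_b$, $a<b$, with no marked inner vertex.*

(b) *Call a boundary vertex a wall vertex if it is not an inner vertex of a side. The wall vertices of a panel are the vertices of at most six boundary paths, each a copy of an ascending path.*

(c) *At a non-wall vertex, the panel contains all edges of $\Delta$ other than an edge to a cap. Interior vertices of a panel are neither exits nor cuff vertices.*

(d) *All but $O(k+|Z|)$ cuff vertices are inner vertices of sides.*

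*Proof.* Let $\Gamma$ be the dual graph of $\Delta$, restricted to the edges outside $F$. It has maximum degree at most 3, and it is connected because a forest does not separate a surface. Take a spanning tree $T$ of $\Gamma$. If $F$ has $\kappa$ roots and the Euler genus is $g$, Euler's formula shows that $\kappa+g-1=O(k+|Z|)$ edges of $\Gamma$ lie outside $T$.

Let $M_0$ consist of one arbitrary node, the ends of these edges, and the triangles containing a cuff edge with a marked end. Apply Claim 1 to obtain $M$. Let $E$ be the set of edges of $\Gamma$ incident with $M$, regarded also as edges of $\Delta$. Then $|E|=O(k+|Z|)$. Each component of $\Gamma-E$ is a tree, and is incident with between one and three ends of edges of $E$.

These components correspond to the faces of $F\cup E$. Each face is an open disc, since its triangles are glued along a tree, and its boundary walk traverses edges of $E$ between one and three times. Repeatedly delete non-root vertices of degree one, which preserves these properties. The resulting graph $J$ consists of the roots, the edges $E$, and the paths in $F$ from the ends of $E$ to the roots. It contains all marked vertices and at most $2|E|$ cuff vertices.

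Between successive traversals of $E$, a boundary walk stays in $F$ and can retrace its last edge only at a root. It therefore first climbs and then descends, and it can meet a cap only at the top.

Cut along $J$, so that each face becomes a closed disc. At each copy of a cap, the triangles form a fan over a cuff path. The inner vertices of that path are not in $J$, since otherwise their edges to the cap would be. If the path is a single edge of $E$, the face is a single triangle and we discard it. Otherwise the path is a cross-cut of the disc; we remove the fan and call the path a side.

The remaining discs are the panels. No side uses the edge between the last and first vertices of a cuff, since that edge is in $E$. Now (a) and (b) follow from the form of the boundary walks. Non-wall vertices lie outside $J$, and every cuff vertex outside $J$ is an inner vertex of a side. This gives (c) and (d). □

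4.5. **Level curves in a panel.** Fix a panel $D$. Its vertices and edges inherit the vectors $\psi_v$ and the lengths. Define

$$\phi_v:=\min_{w\text{ a wall vertex}}\big(\ell_D(v,w)+\psi_w\big).$$

Paths in $D$ do not use the vortices. We have $\operatorname{osc}(\phi_v)\le1$ and $\phi_v\ge\psi_v$, with equality at wall vertices. The analogue of (4.2) holds for $\phi$.

We extend $\bar\phi$ to all points $\xi$ on edges. Along an edge $vv'$, let $\bar\phi_\xi$ run through the vectors

$$\overline{\min(s+\phi_v,\ \phi_{v'})},\qquad -R\le s\le R,$$

with $R$ large. This goes from $\bar\phi_v$ to $\bar\phi_{v'}$ and covers $\operatorname{span}\{\phi_v,\phi_{v'}\}$ up to additive constants. Each coordinate has the form $\min(s+a,b)-\min(s+a',b')$, so it is piecewise linear and monotone.

For $y\ne x_0$, choose $\omega_y$ independently and uniformly in $[0,\eta)$. The *levels* of $y$ are the points of $(\omega_y+\eta\mathbb Z)\cap[-2,2]$; there are at most $5/\eta$ of them. Almost surely:

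- each equation $\bar\phi_\xi(y)=a$, for a level $a$ of $y$, has at most one solution on each edge and none at a vertex;
- different equations of this form have no common solution;
- no vertex satisfies $\bar\phi_v(y)-a=\bar\phi_v(z)-b$, where $a,b$ are levels of distinct $y,z$.

Regard each triangle as Euclidean. Its boundary contains zero or two solutions of $\bar\phi_\xi(y)=a$, and in the second case we join them by a segment. These segments form the *level curve* $(y,a)$. It is a disjoint union of loops and of arcs with ends on $\partial D$, and it separates the edge points below the level from those above it. The *regions* are the components of $D$ minus all level curves.

Let $(y,a)$ and $(z,b)$ be level curves with $y\ne z$. Colour an edge point $x_0$, $y$ or $z$ according as $0$, $\bar\phi_\xi(y)-a$ or $\bar\phi_\xi(z)-b$ is strictly the least of the three. Every vertex receives a colour. A triangle is *special* if its vertices have three different colours for some such pair of curves.

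**Lemma 9.** *The numbers $\omega_y$ can be chosen so that there are $O(m^2\eta^{-2})$ regions and special triangles.*

*Proof.* Consider one curve $(y,a)$. A vertex below the level is joined to a wall vertex by a path that stays below it, namely a path attaining $\phi_v(y)$. For a vertex above the level, use a path attaining $\phi_v(x_0)$. Each of the six wall paths crosses the level at most once. Hence the complement of the curve has at most twelve components, all meeting $\partial D$. The curve therefore has no loops and at most eleven arcs.

Now consider $(y,a)$ and $(z,b)$ with $y\ne z$. Let $\nu$ be the number of changes of colour along the wall paths, and let $\mu$ be the number of three-coloured triangles. The colours are $0$-cells, so Lemma 3(a) joins each vertex to a wall vertex by a path of its own colour. There are thus at most $\nu+6$ monochromatic components. Contract them, and join a new vertex in each three-coloured triangle to its corners. The new edges form a simple bipartite planar graph, so

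$$3\mu\le2(\mu+\nu+6),\qquad\text{that is,}\qquad\mu\le2\nu+12.\tag{4.3}$$

By monotonicity, a wall path has at most one change involving the colour $x_0$. An edge can carry a change between $y$ and $z$ only if $a-b$ lies between the values of $\bar\phi(y)-\bar\phi(z)$ at its ends. This function has total variation at most 4 on each wall path. For fixed $b$, the expected number of such changes on the six paths, summed over $a$, is therefore at most $24/\eta$. By (4.3), the sum of $\mu$ over all pairs of curves has expectation $O(m^2\eta^{-2})$. Fix a generic choice for which it is at most its expectation. This bounds the number of special triangles.

If two segments cross in a triangle, all four combinations of sides of the two levels occur on its boundary. The curves then belong to different coordinates, and all three colours occur on the boundary. By Lemma 3(b), all three occur at the vertices. So the number of crossings is at most the sum just bounded. Adding arcs one at a time shows that the number of regions is at most one plus the number of arcs plus the number of crossings. □

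Let $C$ be a region. Consider a triangle $\tau$ of $D$, real coefficients $a_v$ for its vertices, and a point $\xi\in C\cap\partial\tau$, such that

$$\operatorname{osc}\Big(\min_{v\in\tau}(a_v+\phi_v)-\bar\phi_\xi\Big)\le2\eta.\tag{4.4}$$

Let $\Phi(C)$ be the set of vectors $\min_v(a_v+\phi_v)$ arising in this way. Let $U(C)$ be the set of corresponding vectors $\min_v(a_v+\psi_v)$. In particular, $\Phi(C)$ contains $\bar\phi_\xi$ for each edge point $\xi\in C$, and $U(C)$ contains $\psi_v$ for each vertex $v\in C$.

**Lemma 10.** *If $\tau$ is not special, then every vector in $\operatorname{span}\{\psi_v:v\in\tau\}$ lies in some $U(C)$.*

*Proof.* Given the coefficients, let $e_0,e_1,e_2$ be the three vectors $a_v+\phi_v$, and let $e$ be their minimum. After adding a constant and renumbering, $e_0(x_0)=e(x_0)=0$.

Suppose that $\min(e_0,e_1)\le e+\eta$ or $\min(e_0,e_2)\le e+\eta$. Then $\operatorname{osc}(e-\bar\phi_\xi)\le\eta$ for some $\xi\in\partial\tau$. Moving $\xi$ slightly, off the level curves, gives (4.4).

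Otherwise there is a coordinate $y$ at which $e_0$ and $e_2$ exceed $e+\eta$, and a coordinate $z$ at which $e_0$ and $e_1$ do. Then $e_1(y)=e(y)$, $e_2(z)=e(z)$, and $x_0,y,z$ are distinct. Choose levels $a\in(e(y),e(y)+\eta]$ of $y$ and $b\in(e(z),e(z)+\eta]$ of $z$. The vertices corresponding to $e_0,e_1,e_2$ receive the colours $x_0,y,z$ respectively, so $\tau$ is special. □

4.6. **The rank of a region.** The vectors $\bar\phi$ are nearly constant on a region. The vectors $\bar\psi$ need not be, because their paths may use the vortices. The next lemma shows that few disjoint paths can do this.

**Lemma 11.** *The set $U(C)$ has $3\eta$-rank at most $24k+3$.*

*Proof.* Fix a system of $3\eta$-cells. On the edge points of $C$, each coordinate of $\bar\phi$ varies by less than $\eta$. By (4.4), the difference of any two members of $\Phi(C)$ has oscillation at most $6\eta$. By Lemma 3(d),

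$$\Phi(C)\text{ meets at most one cell.}\tag{4.5}$$

For each $y$ whose cell meets $U(C)$, choose $\tau_y$, coefficients $a_v$ and $\xi_y$ as in (4.4) that give a vector in this cell. Let $v_y\in\tau_y$ minimize $a_v+\psi_v(y)$, and let $P_y$ be a $y$-path in $H$ from $v_y$. All its vertices have $\psi_v\in\mathcal C_y$, so these paths are pairwise disjoint.

Discard those $y$ for which $P_y$ meets the bag of an end of a side of $D$. There are at most $6k$ of them. Each triangle occurs as $\tau_y$ at most three times, so by keeping at least a third of the rest we may assume that the $\tau_y$ are distinct. It suffices to show that at most $6k+1$ indices remain.

Follow $P_y$ from $v_y$ in $D$. By Lemma 8(c), until it reaches a wall vertex it can leave $D$ only by a vortex edge at an inner vertex of a side. By (V), it then returns to an inner vertex of the same side. By (V) and Lemma 8(c), it meets no exit before a wall vertex. It therefore reaches a wall vertex, and we stop it at the first one.

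Prefix to this path a curve from $\xi_y$ to $v_y$ through the interior of $\tau_y$. Call the result the *route* of $y$. With their initial points omitted, the routes are pairwise disjoint. Choose a compact path-connected set $C_0\subseteq C$ containing all the $\xi_y$. Let $\zeta_y$ be the last point of the route in $C_0$, and call the part strictly after it the *tail*.

Suppose first that the tail uses no vortex edge. If $v$ is a vertex of the route after which no vortex edge is used, then (4.2) gives $\phi_v(y)=\psi_v(y)$, and so $\phi_v\in\mathcal C_y$. If $\zeta_y$ is at or after $v_y$, Lemma 3(c) now gives $\bar\phi_{\zeta_y}\in\mathcal C_y$. If it is before $v_y$, then $\phi_{v_y}(y)=\psi_{v_y}(y)$. In that case $\min_v(a_v+\phi_v)\ge\min_v(a_v+\psi_v)$ with equality at $y$, so the former vector is in $\mathcal C_y$. Either way $\Phi(C)$ meets $\mathcal C_y$. By (4.5), there is at most one such $y$.

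For every other $y$, let $s_y$ be the vertex at which the first vortex edge of the tail begins. Fix a side that contains some of these vertices, and let $s$ and $s'$ be the first and last of them along it. We claim that every $P_y$ with $s_y$ on this side meets $B_s\cup B_{s'}$.

This is clear if $s_y$ is $s$ or $s'$. Suppose that $s_y$ is strictly between them and that $P_y$ avoids both bags. The initial parts of the two extreme tails, together with $C_0$, contain a curve $Q$ in $D$ from $s$ to $s'$. The tail of $y$ avoids $Q$. Let $I$ be the open arc of the side between $s$ and $s'$. By (V), each vortex excursion of the route that starts in $I$ ends in $I$. Since $D$ is a disc, a curve in $D\setminus Q$ that starts in $I$ can meet $\partial D$ only in $I$. After $s_y$, the route can therefore never reach a wall vertex. This contradiction proves the claim.

The paths are disjoint, so each of the at most three sides accounts for at most $2k$ indices. □

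*Proof of Proposition 7.* In each panel, take the sets $U(C)$ and the spans of the vectors $\psi_v$ of the special triangles. By Lemmas 8–11, these deal with all triangular blocks.

The ends of the level arcs divide the inner vertices of each side into $O(m/\eta)$ runs, each within one region. Let $w_a\ldots w_b$ be a run in the region $C$, and let $v\in B_{w_a}\cup\cdots\cup B_{w_b}$. By (V), every $y$-path from $v$ meets $B_{w_a}\cup B_{w_b}$ or the run itself. So a cell containing $\psi_v$ either meets $U(C)$ or contains one of at most $2k$ fixed vectors. The span of all these $\psi_v$ thus has $3\eta$-rank at most $26k+3$.

By Lemma 8(d), only $O(k+|Z|)$ bags remain. We take one span for each of them. □

4.7. **Networks that exclude a minor.** We use the structure theorem of Robertson and Seymour [20] in the following form, which is contained in Theorem 4 of Diestel, Kawarabayashi, Müller and Wollan [11].

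**Theorem 12.** *For each $t\ge5$ there is an $\alpha$ such that every graph with no $K_t$ minor has a rooted tree-decomposition $(V_i)_{i\in T}$, and sets $A_i\subseteq V_i$ of size at most $\alpha$, with the following properties.*

(a) *The torso at $i$, with $A_i$ deleted, is the union of a graph $G_i$ embedded in a surface of Euler genus at most $\alpha$, and at most $\alpha$ disjoint vortices. The vertices that a vortex shares with $G_i$ lie in order on the boundary of a disc that otherwise avoids $G_i$, and these discs have disjoint interiors. The vortex has a path-decomposition indexed by these vertices, each lying in its own bag, with bags of size at most $\alpha$.*

(b) *For each child $j$ of $i$, we have $|V_i\cap V_j|\le\alpha$. The set $(V_i\cap V_j)\setminus A_i$ is contained in a vortex bag, or in a vertex, an edge or a face-bounding triangle of $G_i$.*

**Theorem 13.** *For $0<\eta\le1$, the profiles of $G$ on $S$ can be partitioned into $O_t(m^3\eta^{-2})$ sets, each of $\eta$-rank $O_t(1)$.*

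*Proof.* For each $x\in S$ choose a node $i(x)$ with $x\in V_{i(x)}$. Apply Claim 1 to these nodes to obtain $M$. For $i\in M$, let $N_i$ consist of the points $x$ with $i(x)=i$, together with the sets $V_i\cap V_j$ for the pairs $(i,j)$ in Claim 1(b). Then $\sum_i|N_i|=O(\alpha m)$, and every path from $V_i$ to $S$ meets $N_i$.

Fix $i\in M$ with $V_i\ne A_i$. We enlarge its torso minus $A_i$ to a network $H$ as in Section 4.3, with $k=\alpha+1$. Call a face of $G_i$ bounded by a triangle *exceptional* if it contains a vortex disc or is not a disc. There are at most $2\alpha$ such faces, since each face of the second kind has positive genus.

Shrink the vortex discs to make them disjoint, and make their boundaries into cycles by inserting new vertices. Each new vertex receives the bag of the preceding old one, together with itself. Join each cuff vertex to the rest of its bag by vortex edges, and put a cap in each disc. Triangulate the other faces by adding vertices and edges, leaving the non-exceptional triangular faces unchanged.

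Give each torso edge $vw$ the length $\ell_G(v,w)$, and make the new edges longer than every distance in $G$. Take $Z:=N_i\setminus A_i$, adding a vertex of $V_i\setminus A_i$ if this is empty, and put $g_w:=u_w$. We claim that

$$u_v=\min\Big(\psi_v,\ \min_{w\in A_i}\big(\ell_G(v,w)+u_w\big)\Big)\qquad(v\in V_i\setminus A_i).\tag{4.6}$$

Each term on the right is at least $u_v$. Conversely, take a shortest path in $G$ from $v$ to $x\in S$. If it meets $A_i$, the second term equals $u_v(x)$ at $x$. If not, it meets $Z$, and its successive vertices in $V_i$ up to that point form a path of the same length in $H$. Then $\psi_v(x)=u_v(x)$. This proves (4.6).

Apply Proposition 7 with $\eta/3$. To the resulting sets add the spans of the vectors $\psi_v$ of the exceptional triangles. Replace each of these sets $U$ by $\operatorname{span}(U\cup\{u_w:w\in A_i\})$. If $V_i=A_i$, take just the span of the profiles of $A_i$. Over all $i\in M$, we obtain $O(\alpha m^3\eta^{-2})$ sets of $\eta$-rank $O(\alpha)$.

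By (4.6), these sets contain the profiles of $V_i$ for $i\in M$. Consider a vertex $p$ in a part belonging to a component of $T-M$. If the component is joined to $M$ only by the edge $ij$, where $j$ is a child of $i$, then every path from $p$ to $S$ meets $V_i\cap V_j$. So $u_p$ is in the span of the profiles of $V_i\cap V_j$. By Theorem 12(b) and (4.6), it lies in one of our sets.

At most $2m$ components are joined to $M$ by two edges. The profiles of each lie in the span of at most $2\alpha$ profiles, and we add these spans. Finally, assign each profile to one set that contains it. □

Taking $\eta=\gamma/4$ and applying Proposition 6 to each set, we obtain the following.

**Corollary 14.** *There is a $c=c(t)$ such that $\rho_\gamma(S)\le(2m)^c\gamma^{-2}$ for all $\gamma\in(0,1]$.*

## 5. Bounding the size of shattered sets

5.1. **Bounded treewidth.**

**Proposition 15.** *In a network of treewidth less than $k$, every $0$-shattered set has size $O(k)$.*

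*Proof.* Let $S$ be $0$-shattered, with $|S|=m\ge1$. Take a tree-decomposition with parts of size at most $k$, and choose $M$ as in the proof of Theorem 13. Every profile is in the span of the profiles of $V_i\cup V_j$ for some $i,j\in M$. For any pair of prototypes we can therefore write

$$u_{p^+}=\min_{l\le2k}(a_l+g_l),\qquad u_{p^-}=\min_{2k<l\le4k}(a_l+g_l),$$

where $(g_1,\ldots,g_{4k})$ is one of at most $(2m)^4$ lists.

If $f_\Pi$ has no zero on $S$, we can perturb the $a_l$, without changing its signs, so that $a_l+g_l(x)$ has a unique minimizer $l(x)$ for each $x$. The map $x\mapsto l(x)$ determines the signs. Given the list, it is determined by the sizes of its fibres, because it uniquely minimizes $\sum_xg_{l(x)}(x)$ among maps with those fibre sizes. Hence $2^m\le(2m)^4\binom{m+4k}{4k}$, which gives $m=O(k)$. □

5.2. **Planar networks.**

**Proposition 16.** *Let $m\ge1$ and $0\le\gamma\le2^{-m/2}/(800m^2)$. Some symmetric planar network of diameter at most 1 has a $\gamma$-shattered set of size $m$.*

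*Proof.* Put $n:=\lceil2^{m/2}\rceil$ and $\epsilon:=1/(40m^2)$. In the Euclidean plane, let $x_i:=(in/m,0)$ for $1\le i\le m$. For $s\in\{-1,1\}^m$, choose distinct points

$$p_s\in\{1,\ldots,n\}\times\{n+1,\ldots,2n\},$$

and let $q_s$ be the reflection of $p_s$ in the horizontal axis. Draw the segments from every $x_i$ to every $p_s$ and $q_s$. Their union is a plane graph, with vertices at endpoints and crossings. Each edge lies on segments from exactly one $x_i$.

The points $p_s,q_s$ are at least 1 apart. So there is a 1-Lipschitz function $\beta_i$ on the plane with $\beta_i(p_s)=-s_i/2$ and $\beta_i(q_s)=s_i/2$ for all $s$. Put

$$F_i(v):=|v-x_i|+\epsilon\beta_i(v).$$

This function increases along each segment from $x_i$. Give an edge $vw$ of such a segment the length $|F_i(v)-F_i(w)|$, which lies between $(1-\epsilon)|v-w|$ and $(1+\epsilon)|v-w|$.

Let $j\ne i$. The line through this edge makes an angle of at least $\pi/4$ with the axis, so its distance from $x_j$ is at least $n/(m\sqrt2)$. Every point of the edge is within $\sqrt5\,n$ of $x_j$. The angle between the edge and the direction to $x_j$ thus has sine at least $1/(m\sqrt{10})$. Its cosine is at most $1-2\epsilon$ in absolute value, and hence $|F_j(v)-F_j(w)|\le(1-\epsilon)|v-w|$.

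So every $F_j$ changes by at most the assigned length across every edge. The segments from $x_i$ are therefore shortest paths, and

$$d(x_i,q_s)-d(x_i,p_s)=F_i(q_s)-F_i(p_s)=\epsilon s_i.$$

Any two vertices are joined by at most four parts of segments, so the diameter is at most $4(1+\epsilon)\sqrt5\,n<10n$. After rescaling to diameter 1, the widths exceed $\epsilon/(10n)\ge2^{-m/2}/(800m^2)$. □

**Claim 17.** *Suppose that a symmetric network $G_0$ of diameter at most 1 has a $\gamma$-shattered set of size $m$. Then every connected graph $G$ with a $G_0$ minor has symmetric lengths with the same two properties.*

*Proof.* Extend the branch sets to a partition of $V(G)$ into connected sets. Give the edges within a branch set a small length $\epsilon$. Give each edge between the branch sets of $v$ and $w$ the length $\ell_{G_0}(v,w)$. As $\epsilon\to0$, the distances converge to the corresponding distances in $G_0$. The inequalities that define shattering are strict, so for small $\epsilon$ they still hold after any rescaling needed to make the diameter at most 1. □

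## 6. Main result

6.1. **The main theorem.** We now combine these bounds.

**Theorem 18.** *Let $\mathcal G$ be a class of finite connected graphs. Exactly one of the following holds.*

(i) *For some $k$, every member has treewidth less than $k$. Then $VC_\gamma(\mathcal G)=O(k)$ for all $\gamma\ge0$.*

(ii) *The treewidth is unbounded, but for some $t$ no member has a $K_t$ minor. Then, for $0<\gamma\le1/4$ and $L:=\log_2(1/\gamma)$,*

$$2L-4\log_2L-25\ \le\ VC_\gamma(\mathcal G)\ \le\ 2L+O_t(\log L).\tag{6.1}$$

(iii) *Every graph is a minor of some member. Then $VC_\gamma(\mathcal G)=\infty$ for $0\le\gamma<2/3$.*

*The lower bounds hold already for symmetric lengths. Moreover, on every network of diameter at most 1 with no $K_t$ minor, and for every distribution $P$, the error bound (3.2) holds with probability at least $1-\delta$, simultaneously for all $\Pi$ and all $\gamma\in(0,1]$, with $c$ depending only on $t$.*

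*Proof.* The cases are exhaustive, and they are exclusive because bounded treewidth excludes a complete minor. Case (i) is Proposition 15.

In case (ii), Corollary 14 shows that the size $m$ of a non-empty $\gamma$-shattered set satisfies $m\le2L+c\log_2(2m)$. This implies $m=O_t(L)$, and substituting back gives the upper bound.

For the lower bound, put $m:=\lfloor2L-4\log_2L-24\rfloor$, which we may assume to be positive. Then

$$800m^22^{m/2}\le3200L^2\cdot2^{L-12}L^{-2}\le1/\gamma.$$

A class of unbounded treewidth has every planar graph as a minor of some member [19]. So Proposition 16 and Claim 17 apply.

For (iii), take the complete graph on a finite set $S$ and further points $p_A$, $A\subseteq S$. Give the edge $xp_A$ length $1/3$ if $x\in A$, and length $1$ if $x\in S\setminus A$. Give all other edges length $2/3$. These lengths satisfy the triangle inequality, and the pair $(p_A,p_{S\setminus A})$ cuts out $A$ with width $2/3$. Now use Claim 17.

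The last statement follows from Corollary 14 and Proposition 2. □

6.2. **Discussion of the main theorem.**

*Remark 19.* Suppose that the network is known and that some half-space labels the data correctly with width greater than $\gamma$. Let the largest $\gamma$-shattered set have size $v\ge2$. By the theory of partial concept classes [5, 2], the optimal sample size for small error $\epsilon$ and small failure probability $\delta$ is $\Theta((v+\ln(1/\delta))/\epsilon)$. In case (ii), the worst-case sample size is therefore

$$\Theta\left(\frac1\epsilon\ln\frac1{\gamma\delta}\right),$$

with absolute constants, once $\gamma$ is small enough in terms of $t$.

*Remark 20.* Covering numbers do not detect the distinction between (i) and (ii). Give the complete bipartite graph $K_{k,N}$ symmetric lengths in $[1/4,1/2]$, so that every edge is a shortest path. For large $N$, the profiles on the side of size $k$ can be as dense as we like in $[1/4,1/2]^k$. The width functions then have covering number $\Omega_k(\gamma^{-k})$, although the treewidth is at most $k$.

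The argument also determines the leading term for more prototypes. Let $VC_{\gamma,n}(\mathcal G)$ be defined like $VC_\gamma(\mathcal G)$, using the functions

$$\min_{q\in P^-}d(x,q)-\min_{p\in P^+}d(x,p),$$

where $P^+$ and $P^-$ are non-empty and $|P^+|+|P^-|\le n$.

**Corollary 21.** *In case (ii), for $n\ge2$ and $0<\gamma\le1/4$,*

$$VC_{\gamma,n}(\mathcal G)=2\lfloor n/2\rfloor L+O_{t,n}(\log L).$$

*Proof.* Put $j:=\lfloor n/2\rfloor$. One of $P^+$ and $P^-$ has at most $j$ members. Exchanging them if necessary, we see that at least half the labellings of a shattered set are realized with $|P^+|\le j$. The minimum of the profiles of $P^+$ then lies in the span of $j$ of the sets in Theorem 13, and this span has rank $O_{t,n}(1)$. Proposition 6, with $\eta=\gamma/4$, gives $2^{m-1}\le(2m)^{O_{t,n}(1)}\gamma^{-2j}$. The upper bound follows as before.

For the lower bound, take $j$ copies of the network of Proposition 16 for width $4\gamma$. Join each to one new vertex by an edge of length 1, and use one pair of prototypes in each copy. The network is planar with diameter at most 4, and the nearest prototypes to a point of a copy are in that copy. Rescale, and pass to a member of $\mathcal G$ as in Claim 17. □

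Since the size of the network plays no part, the upper bound also extends to some infinite spaces, a direction proposed in [7].

**Corollary 22.** *On a closed connected surface $\Sigma$ with any smooth Riemannian metric of diameter at most 1, and for $0<\gamma\le1/4$, every $\gamma$-shattered set has size at most $2L+O_\Sigma(\log L)$. The implied constant depends only on the topology of $\Sigma$.*

*Proof.* Take a finite shattered set $S$ and the finitely many prototypes that witness this. Join each pair of these points by a minimizing geodesic. Two such geodesics meet in finitely many points and arcs, so their union is a finite network embedded in $\Sigma$. It preserves the distances between the chosen points, and it has no $K_t$ minor for some $t$ depending only on the topology. Apply Corollary 14. □

## 7. Conclusions

We have determined, for every class of graphs and in the worst case over edge lengths, how width affects the learning of half-spaces. Bounded treewidth is exactly the condition under which no width is needed. An excluded minor is exactly the condition under which every positive width suffices. Between these conditions there is a single law, $2\log_2(1/\gamma)$ to first order. The exponent 2 comes from counting crossings of level curves in a disc, and the other features of a minor-free graph affect only the lower-order term.

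Our upper bound on that term depends on $t$ through the structure theorem, and we have not estimated this dependence. We do not know whether $VC_\gamma(\mathcal G)=O(t+\log(1/\gamma))$ for all classes with no $K_t$ minor, or whether the terms in $\log L$ in (6.1) are necessary.
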